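# A Short Proof of the Lasso Limit Theorem for Clustered RCTs Using Design-Based Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso estimation on cluster-level averages offers a replicable way to choose covariates in clustered RCTs. Schochet (2020) gave a design-based limit theorem for this estimator, drawing on central limit theorems for finite population regression estimators and on the asymptotic theory of convex random functions. This article gives a short proof that needs neither. The regression score is, up to a negligible term, one linear function of the treatment indicators, and the scaled lasso error is exactly one fixed continuous function of four finite-dimensional arguments. The only limit theorems we import are the Lindeberg–Feller, Slutsky, and continuous mapping theorems. The argument also shows that the theorem is false as printed, because the Gaussian vector in its limit is misspecified. We prove the theorem under the original conditions with the correct Gaussian vector, determine when the printed version holds, and give a counterexample with bounded outcomes. The asymptotic variance for the average treatment effect is unaffected.

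**Keywords:** Clustered RCTs; lasso; randomization inference; finite population asymptotics.

## 1. Introduction

Trials that randomize schools, clinics, or communities often have few randomized units and many baseline variables. Analysts of such randomized controlled trials (RCTs) must therefore choose which variables to adjust for when estimating the average treatment effect (ATE). Schochet[1] proposed making this choice with a weighted lasso regression on cluster-level averages. The main result of that article, its Theorem 1, gives the limiting distribution of the lasso estimator as the number of clusters, $m$, grows and only the treatment assignment is random. It carries the theorem of Knight and Fu[2] over to clustered designs.

The original proof has several layers. For the treatment coefficient, it imports a central limit theorem (CLT) of Schochet et al.[3], which rests in turn on Li and Ding[4]. For the covariate coefficients, it inverts a partitioned matrix and appeals to a finite population delta method.[5] It then passes from objective functions to their minimizers using Geyer's theory of convex stochastic optimization.[6]

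This article replaces these layers with two observations. First, an exact identity reduces the whole score vector to a single sum over a simple random sample. Second, the scaled lasso error is a fixed function of the Gram matrix, the score, the scaled penalty, and the scaled parameter vector, and this function remains continuous when the scaled parameters are allowed to equal $\pm\infty$. The limit then follows from the continuous mapping theorem.

Treating the score as one vector also reveals that **the printed statement needs a correction**. Its covariance matrix omits the correlation between the treatment and covariate scores, as well as a term due to unequal weights. In addition, centering at the limiting regression coefficient can produce a nonzero mean. We keep the conditions, the estimator, and the form of the limit, and correct the Gaussian vector. The printed conclusion follows under two explicit moment conditions, which are also necessary when the printed covariance matrix is nonsingular.

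Our ingredients have antecedents in two literatures. On the lasso side, the rescaled objective is that of Knight and Fu.[2] Limits in which the scaled parameters converge in the extended real line appear in Pötscher and Leeb[7] and Ewald and Schneider[8], and our parametrization is the one used in the latter. Our continuity argument is the usual proof of Berge's maximum theorem[9]; Berk et al.[10] study finer stability properties of the lasso solution map. On the design-based side, the coupling we use is due to Hájek.[11] The corrected covariance has the form that Qu et al.[12] obtain for smooth estimating equations under complete randomization (see also Abadie et al.[13]).

The shortest route we know through existing results would combine a vector finite population CLT[4] with a limit theorem for minimizers of convex random functions.[6,14] That route would still require the score calculation and moment checks in Steps 1–3 of Appendix A. In place of those two theorems, we give two brief direct arguments, and no random function has to converge.

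Section 2 sets out the framework, and Section 3 states the theorem and compares it with the printed version. Section 4 gives the counterexample and Section 5 concludes. The complete proof of the theorem is in Appendix A.

## 2. Design-Based Framework for Clustered RCTs

We use the setting of Schochet[1] with lighter notation. There are $m$ clusters, of which $m^1=mp$ are treated and $m^0=m(1-p)$ are controls. Cluster $j$ has a weight $w_j>0$, mean potential outcomes $\bar Y_j(1)$ and $\bar Y_j(0)$, and a column vector $\bar{\mathbf x}_j$ of $v$ mean covariates. These quantities are nonrandom and may depend on $m$, while $v$ is fixed. The design conditions are:

(C1) *Stable unit treatment values.* The observed mean outcome is $\bar y_j=\bar Y_j(T_j)$, where $T_j\in\{0,1\}$ indicates treatment.

(C2) *Randomization.* The treated clusters form a uniformly random subset of size $m^1$.

For any array $f_1,\dots,f_m$, write
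$$\langle f\rangle=\frac1m\sum_{j=1}^m f_j,\qquad \mathbf C(f)=\langle ff'\rangle-\langle f\rangle\langle f\rangle',$$
where products inside brackets are taken cluster by cluster. Let $a_j=w_j/\langle w\rangle$. The ATE parameter is $\beta_1=\langle a\bar Y(1)\rangle-\langle a\bar Y(0)\rangle$, and the weighted treatment rate is $p^*=\langle aT\rangle$. The centered covariates, potential outcomes, and treatment effects are
$$\mathbf x_j=\bar{\mathbf x}_j-\langle a\bar{\mathbf x}\rangle,\qquad Y_j(t)=\bar Y_j(t)-\langle a\bar Y(t)\rangle,\qquad \tau_j=Y_j(1)-Y_j(0).$$

With $\mathbf S_{\mathbf x}=\langle a\mathbf x\mathbf x'\rangle$ and $\mathbf S_{\mathbf x,Y}(t)=\langle a\mathbf xY(t)\rangle$, the finite population covariate coefficient is
$$\boldsymbol\gamma_m=\mathbf S_{\mathbf x}^{-1}\big[p\,\mathbf S_{\mathbf x,Y}(1)+(1-p)\,\mathbf S_{\mathbf x,Y}(0)\big].$$
The target parameter $\boldsymbol\gamma$ can be taken to be $\boldsymbol\gamma_m$, as in Schochet et al.[3], or its limit, as in the appendix of Schochet.[1] We cover both choices by letting $\boldsymbol\gamma$ be any nonrandom vector, possibly depending on $m$. The residuals $\varepsilon_j(t)=Y_j(t)-\mathbf x_j'\boldsymbol\gamma$ then satisfy
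$$\tau_j=\varepsilon_j(1)-\varepsilon_j(0),\qquad \langle a\rangle=1,\qquad \langle a\mathbf x\rangle=\mathbf 0,\qquad \langle a\varepsilon(t)\rangle=\langle a\tau\rangle=0. \tag{1}$$

## 3. Lasso Estimation for Clustered RCTs

### 3.1. Lasso model

Let $\mathbf z_j=(T_j-p^*,\ \mathbf x_j')'$, $\tilde y_j=\bar y_j-\langle a\bar y\rangle$, and $\boldsymbol\delta=(\beta_1,\boldsymbol\gamma')'$. For a penalty $\lambda_m\ge0$, the estimator is any minimizer
$$\hat{\boldsymbol\delta}_{lasso}\in\operatorname*{argmin}_{\boldsymbol\theta\in\mathbb R^{v+1}}\Big\{\sum_{j=1}^m a_j(\tilde y_j-\mathbf z_j'\boldsymbol\theta)^2+\lambda_m\|\boldsymbol\theta\|_1\Big\}. \tag{2}$$
As in the original proof, any standardization of the variables is treated as a nonrandom choice of units.

The original proof holds $\boldsymbol\delta$ fixed as $m$ grows. We need only a weaker convention: there is a fixed index set $I$ such that $\delta_q=0$ for $q\notin I$, while $\sqrt m\,\delta_q$ tends to $+\infty$ or to $-\infty$ for $q\in I$. We write $\operatorname{sgn}(\delta_q)$ for the eventual sign.

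### 3.2. Asymptotic distribution of the lasso estimator

To state the conditions, define
$$\eta_j=(1-p)\varepsilon_j(1)+p\,\varepsilon_j(0),\qquad \mathbf d_j=\mathbf x_j\tau_j,\qquad \mathbf D=\langle a\mathbf d\rangle,\qquad \mathbf r_j(t)=\mathbf x_j\varepsilon_j(t)-\langle a\mathbf x\varepsilon(t)\rangle,$$
so that $\mathbf r_j(1)-\mathbf r_j(0)=\mathbf d_j-\mathbf D$. For $s,t\in\{0,1\}$, let
$$S_\varepsilon(s,t)=\tfrac{m}{m-1}\langle a^2\varepsilon(s)\varepsilon(t)\rangle,\qquad \mathbf S_{\mathbf r}(s,t)=\tfrac{m}{m-1}\langle a^2\mathbf r(s)\mathbf r(t)'\rangle,\qquad \mathbf S_{\mathbf xY}(t)=\mathbf C\big(a\mathbf xY(t)\big).$$
After collecting squares, Schochet's variance terms are
$$V_\varepsilon=\tfrac{m}{m-1}\,p(1-p)\langle a^2\eta^2\rangle,\qquad \mathbf V_{\mathbf r}=\tfrac{m}{m-1}\,p(1-p)\langle a^2(\mathbf d-\mathbf D)(\mathbf d-\mathbf D)'\rangle,$$
together with $V_{ATE}=V_\varepsilon/[p(1-p)]^2$ and $\mathbf V_{\boldsymbol\gamma}=\mathbf S_{\mathbf x}^{-1}\mathbf V_{\mathbf r}\mathbf S_{\mathbf x}^{-1}$. Here we have written the cross term of $\mathbf V_{\mathbf r}$ in symmetric form.

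The remaining conditions are those of the original theorem. They apply as $m\to\infty$, for $t\in\{0,1\}$ and, as in the original proof, for every covariate $q$.

(C3) $\lambda_m/\sqrt m\to\lambda_0\in[0,\infty)$.

(C4) $\max_j a_j^2\varepsilon_j(t)^2\big/\big[(m^t)^2V_{ATE}/m\big]\to0$.

(C5) $\max_j a_j^2[\mathbf x_j]_q^2\big/\big[\min(m^1,m^0)[\mathbf S_{\mathbf x}]_{q,q}\big]\to0$.

(C6) $\max_j a_j^2[\mathbf r_j(t)]_q^2\big/\big[(m^t)^2[\mathbf V_{\boldsymbol\gamma}]_{q,q}/m\big]\to0$.

(C7) $p\to p_0\in(0,1)$ and $(1-m^t/m)\,\frac{m}{m-1}\langle(a-1)^2\rangle/m^t\to0$.

(C8) $S_\varepsilon(s,t)$, $\mathbf S_{\mathbf r}(s,t)$, $\mathbf S_{\mathbf x,Y}(t)$, and $\mathbf S_{\mathbf xY}(t)$ have finite limits, and $\mathbf S_{\mathbf x}$ has a positive definite limit $\boldsymbol\Omega_{\mathbf x}$.

We do not need the other limits in (C8) to be positive definite. The limiting distribution is governed by
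$$\mathbf g_j=a_j\begin{pmatrix}\eta_j\\ \mathbf d_j\end{pmatrix},\qquad \boldsymbol\Sigma_m=p(1-p)\,\mathbf C(\mathbf g),\qquad \boldsymbol\mu_m=\begin{pmatrix}0\\ \sqrt m\,\mathbf S_{\mathbf x}(\boldsymbol\gamma_m-\boldsymbol\gamma)\end{pmatrix}. \tag{3}$$
Note that $\boldsymbol\mu_m=\mathbf 0$ for the finite population target $\boldsymbol\gamma=\boldsymbol\gamma_m$.

**Theorem 1.** Assume (C1)–(C8). Then $\boldsymbol\Sigma_m$ is bounded. If $(\boldsymbol\mu_m,\boldsymbol\Sigma_m)\to(\boldsymbol\mu,\boldsymbol\Sigma)$ along the full sequence or a subsequence, then along that sequence
$$\sqrt m\,(\hat{\boldsymbol\delta}_{lasso}-\boldsymbol\delta)\xrightarrow{d}\operatorname*{argmin}_{\mathbf u}V(\mathbf u),$$
where
$$V(\mathbf u)=-2\mathbf u'\mathbf W+\mathbf u'\mathbf Q\mathbf u+\lambda_0\sum_{q\in I}u_q\operatorname{sgn}(\delta_q)+\lambda_0\sum_{q\notin I}|u_q|, \tag{4}$$
$$\mathbf Q=\begin{bmatrix}p_0(1-p_0)&\mathbf 0\\ \mathbf 0&\boldsymbol\Omega_{\mathbf x}\end{bmatrix},\qquad \mathbf W\sim N(\boldsymbol\mu,\boldsymbol\Sigma).$$

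*Remark 1.* The theorem identifies every possible limit under (C1)–(C8). If $\boldsymbol\mu_m$ is bounded along a subsequence, then the theorem applies along a further subsequence. If it is unbounded, the scaled error is not bounded in probability (Appendix B). Subsequences enter because (C8) does not list all the moments in (3).

*Remark 2.* Because $\mathbf Q$ is block diagonal and the penalty is separable, the treatment coordinate of the limit depends only on $W_1$. This variable is always $N(0,\lim V_\varepsilon)$, as Schochet[1] states. Thus the variance targeted by that article's second stage standard errors needs no change.

*Remark 3.* The proof applies unchanged to a data-dependent penalty that satisfies (C3) in probability. It also covers coefficients with $\sqrt m\,\delta_q\to c_q\in\mathbb R$, whose penalty term in (4) becomes $\lambda_0(|u_q+c_q|-|c_q|)$.

### 3.3. Validity of the printed limit

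Theorem 1 of Schochet[1] asserts the limit (4) with $\mathbf W\sim N(\mathbf 0,\boldsymbol\Sigma_0)$, where $\boldsymbol\Sigma_0=\lim\operatorname{diag}(V_\varepsilon,\mathbf V_{\mathbf r})$. The next result, proved in Appendix B, says when this is correct.

**Corollary 1.** Assume (C1)–(C8). The printed conclusion holds if $\boldsymbol\mu_m\to\mathbf 0$ and $\boldsymbol\Sigma_m\to\boldsymbol\Sigma_0$. If $\boldsymbol\Sigma_0$ is nonsingular, these two conditions are also necessary.

To interpret the second condition, expand (3) using $\langle\mathbf g\rangle=(0,\mathbf D')'$:
$$\boldsymbol\Sigma_m-\tfrac{m-1}{m}\operatorname{diag}(V_\varepsilon,\mathbf V_{\mathbf r})=p(1-p)\begin{bmatrix}0&\langle a^2\eta\mathbf d\rangle'\\ \langle a^2\eta\mathbf d\rangle&\ \langle a^2\mathbf d\rangle\mathbf D'+\mathbf D\langle a^2\mathbf d\rangle'-(1+\langle a^2\rangle)\mathbf D\mathbf D'\end{bmatrix}. \tag{5}$$
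The original proof loses the off-diagonal block when it infers that the estimators are uncorrelated from the block diagonal form of $\mathbf Q$. It loses the lower right block and $\boldsymbol\mu_m$ when it replaces the cross-products $\mathbf x_j\varepsilon_j(t)$ in the score by their centered versions. The lower right block vanishes if the weights are equal or if $\mathbf D=\mathbf 0$.

## 4. Counterexample

Take $p=1/2$, $v=1$, and $m$ a multiple of 8. Divide the clusters equally among the eight values of $(x_j,\xi_j,\omega_j)\in\{-1,1\}^3$. For a fixed $\rho\in[0,1)$, set
$$w_j=1+\rho\,\omega_j,\qquad \bar Y_j(t)=2x_j+2\xi_j+(2t-1)\,x_j(1+\xi_j).$$
Then $\beta_1=0$ and $\gamma_m=2$ for every $m$. With $\gamma=2$, the model is sparse and $\boldsymbol\mu_m=\mathbf 0$.

Write $\alpha=\langle a^2\rangle=1+\rho^2$. Table 1 shows that all limits in (C8) are positive. All cluster-level quantities are bounded, and both $V_\varepsilon$ and $V_r$ tend to $\alpha$, so (C4)–(C7) hold as well.

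**Table 1.** Limiting moments in the counterexample.

| $S_x$ | $S_\varepsilon(t,t)$ | $S_\varepsilon(1,0)$ | $S_r(t,t)$ | $S_r(1,0)$ | $S_{x,Y}(1)$ | $S_{x,Y}(0)$ | $S_{xY}(1)$ | $S_{xY}(0)$ |
|---|---|---|---|---|---|---|---|---|
| $1$ | $6\alpha$ | $2\alpha$ | $5\alpha$ | $3\alpha$ | $3$ | $1$ | $14\alpha-9$ | $6\alpha-1$ |

Since $\eta_j=2\xi_j$ and $d_j=2(1+\xi_j)$,
$$\boldsymbol\Sigma_m=\begin{bmatrix}\alpha&\alpha\\ \alpha&2\alpha-1\end{bmatrix},\qquad\text{whereas}\qquad \boldsymbol\Sigma_0=\begin{bmatrix}\alpha&0\\0&\alpha\end{bmatrix}.$$
By Corollary 1, the printed conclusion fails for every $\lambda_0\ge0$. For example, with equal weights and $\lambda_0=0$, the true limit is $(4Z,Z)'$ for a single standard normal variable $Z$, while the printed limit has independent coordinates. With unequal weights, the printed variance of the covariate coordinate is also too small.

Centering can fail separately. Replace the term $2x_j$ by $(2+m^{-1/4})x_j$ and keep the limiting target $\gamma=2$. All conditions still hold, but $\boldsymbol\mu_m=(0,m^{1/4})'$, so the estimator is not $\sqrt m$-consistent for this target.

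## 5. Conclusions

The design-based lasso limit theorem for clustered RCTs follows from one identity for the score, a classical coupling, and the continuity of a finite-dimensional minimizer. Under the original conditions, the limit has the Knight–Fu form with the Gaussian mean and covariance in (3). The correction matters for the covariate coefficients and for joint statements, but leaves the ATE variance intact. Like the original theorem, our result concerns the first stage with a fixed number of covariates, and does not address inference after selection.

# Appendix A. Proof of Theorem 1

Besides Slutsky's theorem and the continuous mapping theorem, we use the following case of the Lindeberg–Feller theorem (van der Vaart[15], Proposition 2.27). Suppose that each row of a triangular array consists of independent, mean zero random vectors of fixed dimension, with norms bounded by a constant that tends to zero from row to row. If the covariance matrix of the row sum tends to $\boldsymbol\Sigma$, possibly singular, then the row sum converges in distribution to $N(\mathbf 0,\boldsymbol\Sigma)$.

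We first find the limits of the Gram matrix and the score,
$$\mathbf Q_m=\langle a\mathbf z\mathbf z'\rangle,\qquad \mathbf W_m=\sqrt m\,\langle a\mathbf z(\tilde y-\mathbf z'\boldsymbol\delta)\rangle.$$

**Theorem A.1.** Assume (C1), (C2), and (C4)–(C8). Then $\mathbf Q_m\xrightarrow{p}\mathbf Q$ and $\boldsymbol\Sigma_m$ is bounded. Along any subsequence on which $\boldsymbol\Sigma_m\to\boldsymbol\Sigma$, we have $\mathbf W_m-\boldsymbol\mu_m\xrightarrow{d}N(\mathbf 0,\boldsymbol\Sigma)$.

*Proof of Theorem A.1*

*Step 1: Moment bounds.* By (C7) and (C8), the denominators in (C4)–(C6) are $O(m)$. Hence
$$a_j|\varepsilon_j(t)|,\quad a_j\|\mathbf x_j\|,\quad a_j\|\mathbf r_j(t)\|\quad\text{are } o(\sqrt m)\text{ uniformly in } j. \tag{A.1}$$
By (C8), the quantities $\langle a^2\varepsilon(t)^2\rangle$, $\mathbf D=\mathbf S_{\mathbf x,Y}(1)-\mathbf S_{\mathbf x,Y}(0)$, and $\langle\|a\mathbf xY(t)\|^2\rangle=\operatorname{tr}\mathbf S_{\mathbf xY}(t)+\|\mathbf S_{\mathbf x,Y}(t)\|^2$ are bounded. Therefore $\langle a^2\tau^2\rangle$, $\langle\|\mathbf g\|^2\rangle$, and $\boldsymbol\Sigma_m$ are bounded.

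Next, the inequality $\|\mathbf d_j\|^2\le\|\mathbf d_j-\mathbf D\|^2+2\mathbf D'\mathbf d_j$ gives
$$\|a_j\mathbf d_j\|^2\le a_j^2\|\mathbf r_j(1)-\mathbf r_j(0)\|^2+2\|\mathbf D\|\,(a_j\|\mathbf x_j\|)(a_j|\tau_j|).$$
Together with (A.1), this shows that $\max_j\|\mathbf g_j\|=o(\sqrt m)$.

*Step 2: The Gram matrix.* Let $f$ be a nonrandom array with $\langle f\rangle=0$, and let $J$ be a uniformly random set of $n$ clusters. Then
$$E\Big\|\sum_{j\in J}f_j\Big\|^2=n\langle\|f\|^2\rangle+\frac{n(n-1)}{m(m-1)}\sum_{i\ne j}f_i'f_j\le n\langle\|f\|^2\rangle, \tag{A.2}$$
because $\sum_{i\ne j}f_i'f_j=-\sum_j\|f_j\|^2$. In particular, $E\|\langle Tf\rangle\|^2\le\langle\|f\|^2\rangle/m$.

The arrays $a-1$, $a\mathbf x$, and $a\tau$ are centered by (1). Their mean squares are $o(m)$, $o(m)$, and $O(1)$, respectively, by (C7) and Step 1. Thus
$$p^*-p=o_p(1),\qquad \langle Ta\mathbf x\rangle=o_p(1),\qquad \sqrt m\,\langle Ta\tau\rangle=O_p(1). \tag{A.3}$$
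The diagonal blocks of $\mathbf Q_m$ are $p^*(1-p^*)$ and $\mathbf S_{\mathbf x}$, and its off-diagonal block is $\langle Ta\mathbf x\rangle$. Hence $\mathbf Q_m\xrightarrow{p}\mathbf Q$.

*Step 3: The score.* Put $e_j=\varepsilon_j(T_j)$. By (C1), $\bar y_j=\langle a\bar Y(0)\rangle+\beta_1T_j+\mathbf x_j'\boldsymbol\gamma+e_j$, so $\tilde y_j-\mathbf z_j'\boldsymbol\delta=e_j-\langle ae\rangle$. Since $\langle a\mathbf z\rangle=\mathbf 0$, we get $\mathbf W_m=\sqrt m\,\langle a\mathbf ze\rangle$. Checking the cases $T_j=0$ and $T_j=1$ shows that
$$(T_j-p)e_j=(T_j-p)\eta_j+p(1-p)\tau_j,\qquad e_j=(T_j-p)\tau_j+p\,\varepsilon_j(1)+(1-p)\varepsilon_j(0).$$
Multiply the first identity by $a_j$ and the second by $a_j\mathbf x_j$, and average. By (1), $\langle a\tau\rangle=0$ and $\langle ae\rangle=\langle Ta\tau\rangle$. By the definition of $\boldsymbol\gamma_m$, $\langle a\mathbf x[p\,\varepsilon(1)+(1-p)\varepsilon(0)]\rangle=\mathbf S_{\mathbf x}(\boldsymbol\gamma_m-\boldsymbol\gamma)$. We obtain the exact identity
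$$\mathbf W_m-\boldsymbol\mu_m=\frac1{\sqrt m}\sum_{j=1}^m(T_j-p)\,\mathbf g_j-\begin{pmatrix}(p^*-p)\sqrt m\,\langle Ta\tau\rangle\\ \mathbf 0\end{pmatrix}. \tag{A.4}$$
The last term is $o_p(1)$ by (A.3). Because $\sum_j(T_j-p)=0$, we may replace $\mathbf g_j$ in the sum by $\mathbf f_j=\mathbf g_j-\langle\mathbf g\rangle$.

*Step 4: Normality.* We use Hájek's coupling.[11] Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and realize (C2) by treating the $m^1$ clusters with the smallest $U_j$. Put $B_j=1\{U_j\le p\}$ and $K=\sum_jB_j$.

The ranks of the $U_j$ are independent of their order statistics, and hence of $K$. Given $K$, the nonzero differences $B_j-T_j$ therefore share one sign and occupy a uniformly random set of $|K-mp|$ clusters. By (A.2) and $\operatorname{Var}(K)\le m$,
$$E\Big\|\frac1{\sqrt m}\sum_j(B_j-T_j)\,\mathbf f_j\Big\|^2\le\frac{E|K-mp|}{m}\,\langle\|\mathbf f\|^2\rangle\le\frac{\langle\|\mathbf g\|^2\rangle}{\sqrt m}\to0.$$
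Thus $\mathbf W_m-\boldsymbol\mu_m=\sum_j(B_j-p)\mathbf f_j/\sqrt m+o_p(1)$. These summands are independent with mean zero, are uniformly $o(1)$ by Step 1, and have total covariance $\boldsymbol\Sigma_m$. The Lindeberg–Feller theorem completes the proof. ∎

**Proof of Theorem 1**

For real $u$ and $c$, let $h(u,c)=|u+c|-|c|$, and set $h(u,\pm\infty)=\pm u$. Since $h(u,c)=u\operatorname{sgn}(c)$ whenever $|c|>|u|$, the function $h$ is continuous on $\mathbb R\times[-\infty,\infty]$. It is also convex in $u$, with $|h(u,c)|\le|u|$.

For $\boldsymbol\pi=(\mathbf A,\mathbf b,\ell,\mathbf c)$, where $\mathbf A$ is positive definite, $\mathbf b\in\mathbb R^{v+1}$, $\ell\ge0$, and $\mathbf c\in[-\infty,\infty]^{v+1}$, define
$$F(\mathbf u;\boldsymbol\pi)=\mathbf u'\mathbf A\mathbf u-2\mathbf u'\mathbf b+\ell\sum_{q=1}^{v+1}h(u_q,c_q).$$
This function is jointly continuous, is strictly convex in $\mathbf u$, and tends to infinity with $\|\mathbf u\|$. It therefore has a unique minimizer $\Phi(\boldsymbol\pi)$. Comparison with $F(\mathbf 0;\boldsymbol\pi)=0$ gives
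$$\|\Phi(\boldsymbol\pi)\|\le\frac{2\|\mathbf b\|+\ell\sqrt{v+1}}{\kappa(\mathbf A)}, \tag{A.5}$$
where $\kappa(\mathbf A)$ is the smallest eigenvalue of $\mathbf A$.

The map $\Phi$ is continuous. Indeed, if $\boldsymbol\pi_n\to\boldsymbol\pi$, then $\Phi(\boldsymbol\pi_n)$ is bounded by (A.5). Passing to the limit in $F(\Phi(\boldsymbol\pi_n);\boldsymbol\pi_n)\le F(\mathbf u;\boldsymbol\pi_n)$ shows that each of its limit points minimizes $F(\cdot\,;\boldsymbol\pi)$, and so equals $\Phi(\boldsymbol\pi)$.

Now substitute $\boldsymbol\theta=\boldsymbol\delta+\mathbf u/\sqrt m$ in (2) and expand the square. Up to a term free of $\mathbf u$, the objective is $F(\mathbf u;\mathbf Q_m,\mathbf W_m,\lambda_m/\sqrt m,\sqrt m\,\boldsymbol\delta)$. Whenever $\mathbf Q_m$ is positive definite, an event whose probability tends to one, we therefore have
$$\sqrt m\,(\hat{\boldsymbol\delta}_{lasso}-\boldsymbol\delta)=\Phi\big(\mathbf Q_m,\ \mathbf W_m,\ \lambda_m/\sqrt m,\ \sqrt m\,\boldsymbol\delta\big). \tag{A.6}$$
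By Theorem A.1, (C3), and Slutsky's theorem, the four arguments converge jointly in distribution to $(\mathbf Q,\mathbf W,\lambda_0,\mathbf c)$, where $c_q=\operatorname{sgn}(\delta_q)\cdot\infty$ for $q\in I$ and $c_q=0$ otherwise. By the continuous mapping theorem, (A.6) converges in distribution to $\Phi(\mathbf Q,\mathbf W,\lambda_0,\mathbf c)$, which is the minimizer of (4). ∎

# Appendix B. Proof of Corollary 1

Sufficiency is immediate from Theorem 1. For necessity, write $\hat{\mathbf u}=\sqrt m\,(\hat{\boldsymbol\delta}_{lasso}-\boldsymbol\delta)$. Since $h$ is 1-Lipschitz in $u$, optimality in each coordinate gives
$$\|\mathbf Q_m\hat{\mathbf u}-\mathbf W_m\|_\infty\le\frac{\lambda_m}{2\sqrt m}.$$
Moreover, $\mathbf W_m-\boldsymbol\mu_m=O_p(1)$ by (A.2) and (A.4). Hence $\hat{\mathbf u}=O_p(1)$ forces $\boldsymbol\mu_m$ to be bounded, as claimed in Remark 1.

Suppose now that the printed conclusion holds and that $\boldsymbol\Sigma_0$ is nonsingular. Let $(\boldsymbol\mu,\boldsymbol\Sigma)$ be any limit point of the bounded sequence $(\boldsymbol\mu_m,\boldsymbol\Sigma_m)$. By Theorem 1, the minimizer of (4) has the same distribution under $\mathbf W\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ as under $\mathbf W\sim N(\mathbf 0,\boldsymbol\Sigma_0)$.

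On the open positive orthant, the penalty in (4) equals $\lambda_0\mathbf s'\mathbf u$, where $s_q=\operatorname{sgn}(\delta_q)$ for $q\in I$ and $s_q=1$ otherwise. By convexity, a point $\mathbf u$ of this orthant is the minimizer exactly when $\mathbf W=\mathbf Q\mathbf u+\lambda_0\mathbf s/2$. The two Gaussian distributions therefore agree on all Borel subsets of a nonempty open set.

On that set, $N(\mathbf 0,\boldsymbol\Sigma_0)$ has a positive density, so $\boldsymbol\Sigma$ cannot be singular. The two log densities are then quadratic polynomials that agree on an open set, and hence everywhere. Every limit point thus equals $(\mathbf 0,\boldsymbol\Sigma_0)$. ∎

# References

1. Schochet PZ. A Lasso-OLS hybrid approach to covariate selection and average treatment effect estimation for clustered RCTs using design-based methods. arXiv:2005.02502; 2020.
2. Knight K, Fu W. Asymptotics for lasso-type estimators. *Ann Statist.* 2000;28:1356–1378.
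3. Schochet PZ, Pashley NE, Miratrix LW, Kautz T. Design-based ratio estimators and central limit theorems for clustered, blocked RCTs. arXiv:2002.01146; 2020, revised 2021.
4. Li X, Ding P. General forms of finite population central limit theorems with applications to causal inference. *J Am Stat Assoc.* 2017;112:1759–1769.
5. Pashley NE. Note on the delta method for finite population inference with applications to causal inference. *Stat Probab Lett.* 2022;188:109540.
6. Geyer CJ. On the asymptotics of convex stochastic optimization. Unpublished manuscript; 1996.
7. Pötscher BM, Leeb H. On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J Multivariate Anal.* 2009;100:2065–2082.
8. Ewald K, Schneider U. Uniformly valid confidence sets based on the Lasso. *Electron J Stat.* 2018;12:1358–1387.
9. Berge C. *Topological Spaces.* Oliver and Boyd; 1963.
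10. Berk A, Brugiapaglia S, Hoheisel T. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. arXiv:2205.06872; 2022.
11. Hájek J. Limiting distributions in simple random sampling from a finite population. *Publ Math Inst Hungar Acad Sci.* 1960;5:361–374.
12. Qu T, Du J, Li X. Randomization-based Z-estimation for evaluating average and individual treatment effects. arXiv:2411.11737; 2024.
13. Abadie A, Athey S, Imbens GW, Wooldridge JM. Sampling-based versus design-based uncertainty in regression analysis. *Econometrica.* 2020;88:265–296.
14. Hjort NL, Pollard D. Asymptotics for minimisers of convex processes. Technical report; 1993. arXiv:1107.3806.
15. van der Vaart AW. *Asymptotic Statistics.* Cambridge University Press; 1998.
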